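# Hybrid Iterative Method with Unbounded Delays for a System of Generalized Equilibrium Problems, Generalized Mixed Equilibrium Problems and Common Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** Rodjanadid proved that a hybrid method converges strongly to a distinguished common solution of a generalized mixed equilibrium problem, a system of generalized equilibrium problems and finitely many fixed point problems. Keeping those hypotheses on the operators, we allow evaluations at outdated iterates, provided each iterate is eventually discarded. We first add a correction term that vanishes when there is no delay. For step sizes $\alpha_n\to0$ and relaxations with $\limsup\beta_n<1$ and $\alpha_n+\beta_n\le1$, strong convergence for all data is then equivalent to the decay of one scalar sequence. An online choice of $\alpha_n$ secures this decay for every pattern of delays. Next we omit the correction and leave the constraint step undelayed. For $\alpha_n=(n+1)^{-p}$, $0<p\le1$, the steepest descent term may be $d_n$ steps old if $\limsup\alpha_nd_n^2<\Lambda$, with $\Lambda$ explicit. For constant operator and relaxation parameters, the resulting delay exponent $p/2$ is optimal for each $p$, and $\Lambda$ is the largest constant valid for all $p$. On compact sets, $\alpha_nd_n\to0$ suffices.

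**Keywords :** generalized mixed equilibrium problem; system of equilibrium problems; nonexpansive mapping; hybrid steepest descent; asynchronous iteration; unbounded delay.

**2010 Mathematics Subject Classification :** 47J25; 47H09; 49J40.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping is *nonexpansive* if it is $1$-Lipschitzian, and $Fix(T)$ is the set of fixed points of $T$. A mapping $A:C\to H$ is

- (i) *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ on $C$;
- (ii) *$\delta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ on $C$.

Given $\Phi:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

$$\Phi(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

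We write $\Omega$ for its solution set. Equilibrium problems and variational inequalities are special cases. The system of generalized equilibrium problems (see [2]) asks for $(\bar x,\bar y)\in C\times C$ with

$$\begin{cases}G_1(\bar x,x)+\langle F_1\bar y,x-\bar x\rangle+\frac1{\mu_1}\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G_2(\bar y,y)+\langle F_2\bar x,y-\bar y\rangle+\frac1{\mu_2}\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.2}$$

The first components of its solutions form the set $O$.

In 2015, Rodjanadid [3] combined the viscosity method [4], the hybrid steepest descent method [5] and the $K$-mapping [6] of nonexpansive mappings $T_1,\dots,T_N$. In the notation of Section 2, the scheme is

$$\begin{cases}u_n=T_{r_n}^{(\Phi,\varphi)}(x_n-r_nAx_n),\qquad y_n=\Gamma u_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)K_ny_n.\end{cases}\tag{1.3}$$

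Theorem 3.1 of [3] states that $\{x_n\}$ converges strongly to the point $x^*$ of $\Delta=\bigcap_iFix(T_i)\cap\Omega\cap O$ satisfying

$$\langle(\mu F-\gamma f)x^*,x^*-x\rangle\le0,\qquad\forall x\in\Delta.\tag{1.4}$$

The parameter conditions of such theorems have been relaxed considerably. The work of Aoyama and Kohsaka [7] makes slow variation of the parameters unnecessary. For related schemes, Sulaver has recently treated countable families [8] and vanishing resolvent parameters [9]. In all these results, each step waits for its operators to be evaluated at the current point.

Delayed evaluations are the subject of asynchronous iteration. Arbitrary delays are classical for contractions in a maximum norm [10]. In finite dimensions, paracontractions are studied in [11], and a proximal gradient method with arbitrary delays in [12]. For nonexpansive mappings in Hilbert space, weak convergence is known with bounded delays [13, 14], and with unbounded delays when the relaxation is tied to them [15]. We know of no earlier theorem giving norm convergence to the point (1.4) under unbounded delays.

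In this paper we obtain the following results.

- Theorem 3.1 extends (1.3) so that the constraint step, $F$ and $f$ each have an arbitrary delay, and it gives the exact condition for strong convergence. Corollary 3.2 gives step sizes that meet this condition without advance knowledge of the delays.
- Theorem 3.5 treats the direct substitution of outdated values of $F$ and $f$ into (1.3), with the constraint step undelayed. For power step sizes, the delay of $F$ may be of order $\alpha_n^{-1/2}$, with an explicit constant. If $C$ is compact, it may be $o(\alpha_n^{-1})$.
- Theorem 3.7 shows that this square-root law is sharp on a ball of $\ell^2$.

Both convergence theorems contain the theorem of [3] as the case of zero delay. We claim no novelty for the weaker parameter conditions obtained in that case.

Several ideas are borrowed. Viewing $I-\mu F$ as a viscosity contraction goes back at least to [16]. Our upper limit arguments are discrete forms of Halanay's inequality [17]. Counting rounds of updates, and charging a delay to earlier residuals, are standard in [10, 12–15].

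## 2 Preliminaries

We consider bifunctions $\Theta:C\times C\to\mathbb R$ such that

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([18]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one $z=T_r^\Theta x\in C$ with $\Theta(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^\Theta$ is firmly nonexpansive.*

If $\Phi$ satisfies (A1)–(A4) and $\varphi$ is convex and lower semicontinuous, then $\Phi(x,y)+\varphi(y)-\varphi(x)$ also satisfies (A1)–(A4). Its resolvent is denoted by $T_r^{(\Phi,\varphi)}$.

**Lemma 2.2** ([19]). *Let $T:C\to C$ be nonexpansive. Then $Fix(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in Fix(T)$.*

The following hypotheses are in force from now on. Data satisfying (H1) and (H2) are called *admissible*.

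- **(H1)** $\Phi,G_1,G_2$ satisfy (A1)–(A4), and $\varphi$ is convex and lower semicontinuous. The mappings $A,F_1,F_2:C\to H$ are inverse strongly monotone with constants $\delta,\zeta_1,\zeta_2>0$, and $0<\mu_i<2\zeta_i$. The mappings $T_1,\dots,T_N:C\to C$ are nonexpansive, and $\Delta\ne\emptyset$.
- **(H2)** $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $f:C\to H$ is $\rho$-Lipschitzian. Moreover $0<\mu<2\eta/\kappa^2$, $\gamma\ge0$ and $\gamma\rho<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- **(H3)** $\alpha_n\in(0,1)$ and $\alpha_n\to0$; $\beta_n\in[0,1)$ and $\limsup\beta_n<1$; $r_n\in(0,2\delta]$ and $0<\liminf r_n\le\limsup r_n<2\delta$; and the $\lambda_{n,i}$ lie in a compact subinterval of $(0,1)$.

We take the $T_i$ to be self-mappings, as the definition of the $K$-mapping requires. Our schemes also end with $P_C$. This has no effect when (1.3) is well defined, since its iterates must then lie in $C$.

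Put
$$\Gamma=T_{\mu_1}^{G_1}(I-\mu_1F_1)T_{\mu_2}^{G_2}(I-\mu_2F_2),\qquad W_n=K_n\Gamma\,T_{r_n}^{(\Phi,\varphi)}(I-r_nA),$$
where $K_n$ applies $(1-\lambda_{n,i})I+\lambda_{n,i}T_i$ for $i=1,\dots,N$ in turn. By the definition of the resolvents, $O=Fix(\Gamma)$ and $\Omega=Fix(T_r^{(\Phi,\varphi)}(I-rA))$ for every $r>0$.

Thus $W_n$ is a product of $N+6$ factors $V_1,\dots,V_{N+6}$, numbered in order of application. Each satisfies
$$\|V_kx-V_ky\|^2\le\|x-y\|^2-\frac{1-\chi_k}{\chi_k}\|(I-V_k)x-(I-V_k)y\|^2,\tag{2.1}$$
where
$$(\chi_1,\dots,\chi_{N+6})=\Big(\frac{r_n}{2\delta},\frac12,\frac{\mu_2}{2\zeta_2},\frac12,\frac{\mu_1}{2\zeta_1},\frac12,\lambda_{n,1},\dots,\lambda_{n,N}\Big).$$
Hence $W_n$ is nonexpansive and fixes every point of the closed convex set $\Delta$. Following the composition rule for averaged mappings [20], define for large $n$
$$\frac1{\nu_n}=\sum_k\frac{\chi_k}{1-\chi_k}=3+\frac{r_n}{2\delta-r_n}+\sum_{i=1}^2\frac{\mu_i}{2\zeta_i-\mu_i}+\sum_{i=1}^N\frac{\lambda_{n,i}}{1-\lambda_{n,i}}.\tag{2.2}$$
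By (H3), $\liminf\nu_n>0$.

The mapping $Q=I-\mu F$ is $(1-\tau)$-Lipschitzian. So $P_\Delta(Q+\gamma f)$ is a contraction of $\Delta$, and its fixed point $x^*$ is the unique solution of (1.4). Set
$$b=\gamma f(x^*)-\mu Fx^*,\qquad E_n(x)=\|x-x^*\|^2-\|W_nx-x^*\|^2\ge0.$$
Then (1.4) says that $\langle b,x-x^*\rangle\le0$ on $\Delta$.

**Lemma 2.3.** *For large $n$, $E_n(x)\ge\nu_n\|x-W_nx\|^2$ on $C$. If $n_j\to\infty$, $x_j\in C$, $x_j\rightharpoonup\bar x$ and $E_{n_j}(x_j)\to0$, then $\bar x\in\Delta$.*

*Proof.* Let $p_0=x$ and $p_k=V_kp_{k-1}$. Define $p_k^*$ in the same way from $x^*$, and put $D_k=(p_{k-1}-p_k)-(p_{k-1}^*-p_k^*)$. Note that $p_2^*=x^*$ and $p_k^*=x^*$ for $k\ge6$. By (2.1),
$$E_n(x)\ge\sum_k\frac{1-\chi_k}{\chi_k}\|D_k\|^2.$$
Since $\sum_kD_k=x-W_nx$, the Cauchy–Schwarz inequality gives the first claim.

For the second claim, take $x=x_j$ and $n=n_j$. Then every $D_k$ tends to $0$, and
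$$x-p_2=D_1+D_2,\qquad p_2-\Gamma p_2=D_3+\dots+D_6,\qquad\lambda_{n,i}(p_{5+i}-T_ip_{5+i})=D_{6+i}.$$
Hence $p_2,p_6,\dots,p_{N+6}$ converge weakly to $\bar x$. Lemma 2.2 gives $\bar x\in O\cap\bigcap_iFix(T_i)$.

The inequality defining $p_2$ also shows that $p_2=T_\delta^{(\Phi,\varphi)}\big(p_2+\frac\delta{r_n}(x-p_2)-\delta Ax\big)$. As $\delta A$ is nonexpansive,
$$\|p_2-T_\delta^{(\Phi,\varphi)}(I-\delta A)p_2\|\le(\delta/r_n+1)\|x-p_2\|\to0.$$
By Lemma 2.2, $\bar x\in\Omega$. □

**Lemma 2.4.** *For each $\varepsilon>0$ there is $L$ such that, for all large $n$ and all $x\in C$,*
$$\langle b,x-x^*\rangle\le\varepsilon(1+\|x-x^*\|^2)+LE_n(x).$$
*If $C$ is compact, we can also arrange that $\operatorname{dist}(x,\Delta)^2\le\varepsilon+LE_n(x)$.*

*Proof.* Otherwise there are $n_j\ge j$ and $x_j\in C$ violating the first inequality with $L=j$. Then $\|x_j-x^*\|\le\|b\|/\varepsilon$ and $E_{n_j}(x_j)\to0$. A weak cluster point $\bar x$ lies in $\Delta$ by Lemma 2.3. It also satisfies $\langle b,\bar x-x^*\rangle\ge\varepsilon$, which contradicts (1.4). The second assertion follows in the same way, using a strong cluster point. □

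A *delay function* is a map $\sigma:\mathbb N\to\mathbb N$ with $1\le\sigma(n)\le n$ and $\sigma(n)\to\infty$. It need not be monotone. Given $\sigma$, put $\beta_n'=\max\{1-\beta_n-\alpha_n,0\}$ and
$$s_1=1,\qquad s_{n+1}=\beta_ns_n+\beta_n's_{\sigma(n)}.\tag{2.3}$$
All $s_n$ are positive. For large $n$, $\alpha_n+\beta_n+\beta_n'=1$, and $\liminf\beta_n'>0$.

**Lemma 2.5.** *If $t_{n+1}\le\beta_nt_n+\beta_n't_{\sigma(n)}$ for all large $n$, then $\sup_n t_n/s_n<\infty$. If all $t_n>0$ and the reverse inequality holds for all large $n$, then $\sup_n s_n/t_n<\infty$.*

*Proof.* Choose a positive bound for the ratio on a sufficiently long initial segment, and use induction. □

## 3 Main Results

Let $\sigma,\theta,\omega$ be delay functions. Starting from $x_1\in C$, consider
$$\begin{cases}u_n=T_{r_n}^{(\Phi,\varphi)}(x_{\sigma(n)}-r_nAx_{\sigma(n)}),\qquad y_n=\Gamma u_n,\qquad v_n=K_ny_n,\\ x_{n+1}=P_C\big[\alpha_n\gamma f(x_{\omega(n)})+\beta_nx_n+(1-\beta_n)v_n-\alpha_n\mu Fv_{\theta(n)}+\alpha_n(v_{\theta(n)}-v_n)\big].\end{cases}\tag{3.1}$$
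The last term in the bracket is the correction. It requires no operator evaluation. Without delays it vanishes, and (3.1) is (1.3).

**Theorem 3.1.** *Assume (H1)–(H3), and let $\sigma,\theta,\omega$ be arbitrary delay functions.*

*(a) If the sequence (2.3) tends to $0$, then the sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ of (3.1) converge strongly to $x^*=P_\Delta(I-\mu F+\gamma f)x^*$. The pair $(x^*,y^*)$ solves (1.2), where $y^*=T_{\mu_2}^{G_2}(x^*-\mu_2F_2x^*)$.*

*(b) Conversely, suppose that $\alpha_n+\beta_n\le1$ for all $n$. If $x_n\to x^*$ for all admissible data and all $x_1$, then $s_n\to0$.*

In particular, the delays $\theta$ and $\omega$ play no part in the criterion.

*Proof.* Write $e_n=\|x_n-x^*\|^2$, $M_n=\max\{e_{\sigma(n)},e_{\sigma(\theta(n))},e_{\omega(n)}\}$ and $q=1-\tau+\gamma\rho<1$.

**Step 1.** We show that, for each $\varepsilon>0$ and all large $n$,
$$e_{n+1}\le\beta_ne_n+\beta_n'e_{\sigma(n)}+\alpha_n\big[(q^2+\varepsilon)M_n+\varepsilon\big].\tag{3.2}$$

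Put
$$g_n=Qv_{\theta(n)}-Qx^*+\gamma\big(f(x_{\omega(n)})-f(x^*)\big),\qquad p_n=\beta_n(x_n-x^*)+\beta_n'(v_n-x^*)+\alpha_ng_n.$$
Since $v_n=W_nx_{\sigma(n)}$, we have $\|g_n\|\le q\sqrt{M_n}$. For large $n$, the bracket in (3.1) equals $x^*+p_n+\alpha_nb$. Therefore
$$e_{n+1}\le\|p_n\|^2+\alpha_n\big(2\langle b,p_n\rangle+\alpha_n\|b\|^2\big).$$

Let $R_n=E_n(x_{\sigma(n)})+\beta_n\|x_n-v_n\|^2$. The identity for the squared norm of a convex combination gives
$$\|p_n\|^2\le\beta_ne_n+\beta_n'e_{\sigma(n)}+\alpha_nq^2M_n-\beta_n'R_n.$$
Furthermore,
$$p_n-(x_{\sigma(n)}-x^*)=(v_n-x_{\sigma(n)})+\beta_n(x_n-v_n)+\alpha_n\big(g_n-(v_n-x^*)\big).$$
By Lemma 2.3, the norm of this vector is at most $(\nu_n^{-1/2}+1)\sqrt{R_n}+2\alpha_n\sqrt{M_n}$. Apply Lemma 2.4 at $x_{\sigma(n)}$, together with Young's inequality. We obtain $L$ such that, for large $n$,
$$2\langle b,p_n\rangle+\alpha_n\|b\|^2\le\varepsilon(1+M_n)+LR_n.$$
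Eventually $L\alpha_n\le\beta_n'$, and (3.2) follows.

**Step 2.** We show that $\{x_n\}$ is bounded. Fix $\varepsilon<1-q^2$, and let (3.2) hold for $n\ge n_0$. By induction,
$$e_n\le\max\Big\{e_1,\dots,e_{n_0},\frac{\varepsilon}{1-q^2-\varepsilon}\Big\}\qquad\text{for all }n.$$

**Step 3.** We prove (a). Let $e=\limsup e_n$. The delay functions tend to infinity, so $\limsup M_n\le e$. For large $n$, the bracket in (3.2) is thus at most $c=(q^2+\varepsilon)(e+\varepsilon)+\varepsilon$.

Lemma 2.5 applies to $t_n=e_n-c$. Since $s_n\to0$, it gives $e\le c$. Letting $\varepsilon\to0$ yields $e\le q^2e$, so $e=0$. Finally,
$$\|y_n-x^*\|\le\|u_n-x^*\|\le\|x_{\sigma(n)}-x^*\|\to0,$$
and $(x^*,y^*)$ solves (1.2) because $x^*\in Fix(\Gamma)$.

**Step 4.** We prove (b). Take $C=H=\mathbb R$, $T_i=F=I$ and $\mu=1$, and let $\Phi,G_1,G_2,\varphi,A,F_1,F_2,f$ all be zero. Then $x^*=0$, and $x_1=1$ gives $x_n=s_n$. □

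The next rule uses only the delays that have already occurred.

**Corollary 3.2.** *Let $\sigma,\theta,\omega$ be arbitrary delay functions, and define*
$$m_1=1,\qquad m_{n+1}=1+\min\{m_n,m_{\sigma(n)}\},\qquad\alpha_n=1/m_{n+1}.$$
*If (H1), (H2) and the conditions of (H3) on $\beta_n,r_n,\lambda_{n,i}$ hold, then (3.1) converges strongly to $x^*$.*

*Proof.* If $m=\liminf m_n$ were finite, then $m_{n+1}\ge m+1$ for all large $n$, which is absurd. So $m_n\to\infty$ and $\alpha_n\to0$. For large $n$,
$$\frac{\beta_n}{m_n}+\frac{\beta_n'}{m_{\sigma(n)}}\le\frac{1-\alpha_n}{m_{n+1}-1}=\frac1{m_{n+1}}.$$
Lemma 2.5 gives $s_n=O(1/m_n)$, and Theorem 3.1 applies. □

For step sizes fixed in advance, the criterion can be tested as follows.

**Corollary 3.3.** *Assume (H3). For a sequence $c_k\ge0$, put $\bar c_n=\sum_{k=\sigma(n)}^nc_k$.*

*(a) If $\sum c_k=\infty$ and $\bar c_n\le\alpha_n$ for large $n$, then $s_n\to0$.*

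*(b) If $\sum c_k<\infty$ and $\bar c_n\ge\alpha_n$ for large $n$, then $\inf s_n>0$.*

*(c) Let $\alpha_n=(n+1)^{-p}$ with $0<p\le1$, and let $n+1-\sigma(n)\asymp n^{p'}$ with $0\le p'<1$. Then $s_n\to0$ if and only if $p+p'\le1$.*

*(d) For every choice of $\{\alpha_n\}$, some delay function $\sigma$ gives $\inf s_n>0$.*

*Proof.* For $a>0$, let $t_n=\exp(-a\sum_{k<n}c_k)$. This sequence is nonincreasing, and $t_{\sigma(n)}=e^{a\bar c_n}t_{n+1}$.

For (a), take $a=1$. For large $n$,
$$\beta_nt_n+\beta_n't_{\sigma(n)}\le(1-\alpha_n)t_{\sigma(n)}\le t_{n+1}.$$
For (b), take $a$ with $a\beta_n'\ge1$ for large $n$. Then
$$\beta_nt_n+\beta_n't_{\sigma(n)}\ge\big(\beta_n+\beta_n'(1+a\alpha_n)\big)t_{n+1}\ge t_{n+1}.$$
Lemma 2.5 gives both conclusions.

For (c), let $c_k$ be a suitably small or large multiple of $k^{-p-p'}$. For (d), choose $n_1<n_2<\cdots$ with $\alpha_n\le2^{-k}$ for $n\ge n_k$. Put $\sigma(n)=n_k$ on $[n_k,n_{k+1})$ and $\sigma(n)=n$ for $n<n_1$. Apply (b) with $c_{n_k}=2^{-k}$ and all other terms zero. □

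**Remark 3.4.** Without delays, $s_n\to0$ is equivalent to $\sum\alpha_n=\infty$, so Theorem 3.1 contains [3, Theorem 3.1]. It also covers a pipeline in which the step for (1.1), the two steps for (1.2) and the $N$ steps of $K_n$ each read an outdated output of the preceding stage. The final output is then a mapping of the form $W_n$, with earlier parameter values, applied to an earlier iterate. These parameter values still satisfy (H3).

We now drop the correction and keep the constraint step current:
$$v_n=W_nx_n,\qquad x_{n+1}=P_C\big[\alpha_n\gamma f(x_{\omega(n)})+\beta_nx_n+(1-\beta_n)v_n-\alpha_n\mu Fv_{\theta(n)}\big].\tag{3.3}$$
This is (1.3) with outdated values of $f$ and $F$. Put $d_n=n-\theta(n)$ and
$$h_n=\sum_{k=\theta(n)}^n\alpha_k,\qquad\ell_k=\sum_{n:\ \theta(n)\le k<n}\alpha_nd_n,\qquad\Lambda=\liminf_{n\to\infty}\frac{\nu_n+\beta_n}{1-\beta_n}>0.$$

**Theorem 3.5.** *Assume (H1)–(H3), and let $\theta,\omega$ be delay functions. Suppose that $\sum\alpha_n=\infty$, $h_n\to0$, and one of the following holds:*

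*(a) $\limsup_k\ell_k<\Lambda$;*

*(b) $C$ is compact.*

*Then the sequence (3.3) converges strongly to $x^*$.*

*Proof.* Put $w_n=\beta_nx_n+(1-\beta_n)v_n$ and $g_n=\gamma f(x_{\omega(n)})-\mu Fv_{\theta(n)}$, so that $x_{n+1}=P_C(w_n+\alpha_ng_n)$. Let $e_n=\|x_n-x^*\|^2$ and
$$R_n=e_n-\|w_n-x^*\|^2=(1-\beta_n)\big(E_n(x_n)+\beta_n\|x_n-v_n\|^2\big)\ge0.$$
By Lemma 2.3, for large $n$,
$$E_n(x_n)+\|x_n-v_n\|^2=O(R_n),\qquad R_n\ge\frac{\nu_n+\beta_n}{1-\beta_n}\|w_n-x_n\|^2.\tag{3.4}$$
Let $j(n)$ be the least of the numbers $\theta(k),\omega(k)$ with $\theta(n)\le k\le n$. Then $j(n)\to\infty$. Put $M_n=\max\{e_k:j(n)\le k\le n\}$. Since $\mu F$ is $(2-\tau)$-Lipschitzian,
$$\|g_k\|\le\|b\|+2\sqrt{M_n}\qquad(\theta(n)\le k\le n).\tag{3.5}$$

**Step 1.** We identify the small terms. Call a real sequence $\{a_n\}$ *negligible* if for every $\varepsilon>0$ there is $L$ such that
$$a_n\le\varepsilon(1+M_n)+L(R_n+R_{\theta(n)})\qquad\text{for all large }n.$$
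Sums and positive multiples of negligible sequences are negligible. If $a_n^2$ is negligible, then so is $\sqrt{1+M_n}\,|a_n|$, by Young's inequality. Put
$$\xi_n=\|x_{\theta(n)}-v_{\theta(n)}\|+\sum_{k=\theta(n)}^n\alpha_k\|g_k\|.$$
By (3.4), (3.5), Lemma 2.4 and $h_n\to0$, the following are negligible:
$$\xi_n^2,\quad\sqrt{M_n}\,\xi_n,\quad\alpha_n\|g_n\|^2,\quad\|g_n\|\|w_n-x_n\|,\quad\langle b,x_n-x^*\rangle.$$

**Step 2.** We derive a one-step inequality. Expanding $\|w_n+\alpha_ng_n-x^*\|^2$ and using Step 1 gives
$$e_{n+1}\le e_n-R_n+\alpha_n\big[2\langle g_n-b,x_n-x^*\rangle+\text{negligible}\big].$$
We have
$$g_n-b=-(v_{\theta(n)}-x^*)+(Qv_{\theta(n)}-Qx^*)+\gamma\big(f(x_{\omega(n)})-f(x^*)\big).$$
Use the polarization identity on the first summand and Young's inequality on the other two. This gives
$$2\langle g_n-b,x_n-x^*\rangle\le\|x_n-v_{\theta(n)}\|^2-\tau\big(e_n+\|v_{\theta(n)}-x^*\|^2\big)+\gamma\rho(e_n+M_n).$$
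For every $z\in\Delta$ and every $k$,
$$\|x_{k+1}-z\|\le\|x_k-z\|+\alpha_k\|g_k\|.\tag{3.6}$$
Taking $z=x^*$ and summing, we get $\sqrt{e_n}\le\|v_{\theta(n)}-x^*\|+\xi_n$. Hence $e_n-\|v_{\theta(n)}-x^*\|^2$ is negligible. With $c_0=2\tau-\gamma\rho>\gamma\rho$, we conclude that
$$e_{n+1}\le(1-c_0\alpha_n)e_n-R_n+\alpha_n\big[\gamma\rho M_n+\|x_n-v_{\theta(n)}\|^2+\text{negligible}\big].\tag{3.7}$$

**Step 3.** We estimate $\|x_n-v_{\theta(n)}\|^2$.

In case (a), fix $\Lambda'$ with $\limsup\ell_k<\Lambda'<\Lambda$. Put $\Sigma_n=\sum_{k=\theta(n)}^{n-1}\|w_k-x_k\|$. Since $\|x_{k+1}-x_k\|\le\|w_k-x_k\|+\alpha_k\|g_k\|$, we have $\|x_n-v_{\theta(n)}\|\le\Sigma_n+\xi_n$. Also $\|x_n-v_{\theta(n)}\|\le2\sqrt{M_n}$. By the Cauchy–Schwarz inequality and (3.4), for large $n$,
$$\|x_n-v_{\theta(n)}\|^2\le\Sigma_n^2+4\sqrt{M_n}\,\xi_n\le\frac{d_n}{\Lambda'}\sum_{k=\theta(n)}^{n-1}R_k+\text{negligible}.$$

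In case (b), apply (3.6) with $z=P_\Delta x_{\theta(n)}$. It gives
$$\|x_n-v_{\theta(n)}\|\le2\operatorname{dist}(x_{\theta(n)},\Delta)+\xi_n.$$
By Lemma 2.4, $\|x_n-v_{\theta(n)}\|^2$ is negligible.

Now fix $\varepsilon>0$ with $q:=(\gamma\rho+\varepsilon)/c_0<1$. In both cases, (3.7) yields, for large $n$,
$$e_{n+1}\le(1-c_0\alpha_n)e_n+c_0\alpha_n\Big(qM_n+\frac\varepsilon{c_0}\Big)-R_n+\sum_{k=\theta(n)}^nt_{n,k}R_k.\tag{3.8}$$
Here $t_{n,k}=0$ unless $\theta(n)\le k\le n$, and in that range
$$t_{n,k}=\frac{\alpha_nd_n}{\Lambda'}\mathbf 1_{\{k<n\}}+L\alpha_n\big(\mathbf 1_{\{k=n\}}+\mathbf 1_{\{k=\theta(n)\}}\big).$$
The first summand is omitted in case (b). Since $\sum_{n:\theta(n)=k}\alpha_n\le\sup_{n\ge k}h_n\to0$, we have
$$\limsup_{k\to\infty}\sum_nt_{n,k}<1.\tag{3.9}$$

**Step 4.** We sum (3.8) with weights. For large $n_0$, put $\Pi_{n_0}=1$ and $\Pi_{n+1}=\Pi_n/(1-c_0\alpha_n)$. Then $\Pi_n\to\infty$. If $t_{n,k}\ne0$ and $k\ge n_0$, then $\Pi_{n+1}\le\Pi_{k+1}/(1-c_0h_n)$. By (3.9) and $h_n\to0$, we may therefore choose $n_0$ so that (3.8) holds for $n\ge n_0$ and
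$$\sum_n\Pi_{n+1}t_{n,k}\le\Pi_{k+1}\qquad(k\ge n_0).$$

Multiply (3.8) by $\Pi_{n+1}$ and sum from $n_0$. The total coefficient of each $R_k$ with $k\ge n_0$ is nonpositive. Only finitely many terms involve an $R_k$ with $k<n_0$. Hence, for a constant $L_0$,
$$e_{n+1}\le\frac{L_0}{\Pi_{n+1}}+\frac1{\Pi_{n+1}}\sum_{k=n_0}^n(\Pi_{k+1}-\Pi_k)\Big(qM_k+\frac\varepsilon{c_0}\Big).$$
In particular $e_{n+1}\le L_0+\varepsilon/c_0+q\max_{k\le n}e_k$, so $\{e_n\}$ is bounded. With $e=\limsup e_n=\limsup M_n$, the displayed inequality gives $e\le qe+\varepsilon/c_0$. Letting $\varepsilon\to0$, we find $e\le(\gamma\rho/c_0)e$. Thus $e=0$. □

**Corollary 3.6.** *Assume (H1)–(H3), let $\theta,\omega$ be delay functions, and let $\alpha_n=(n+1)^{-p}$ with $0<p\le1$. Then (3.3) converges strongly to $x^*$ if*
$$\limsup_{n\to\infty}\alpha_nd_n^2<\Lambda.$$
*If $C$ is compact, it suffices that $\alpha_nd_n\to0$.*

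*Proof.* In both cases $d_n=o(n^p)$, so $h_n\to0$. Suppose that $\alpha_nd_n^2\le c$ for large $n$. Then at most $(1+o(1))\sqrt c\,k^{p/2}$ indices $n$ satisfy $\theta(n)\le k<n$. For each of them, $\alpha_nd_n\le\sqrt c\,k^{-p/2}$. Hence $\limsup\ell_k\le c$, and Theorem 3.5 applies. □

The square-root law cannot be improved, even when $C$ is bounded.

**Theorem 3.7.** *Fix $N\ge1$, constants $\delta,\zeta_i,\mu_i$ as in (H1), and constant parameters $r_n=r\in(0,2\delta)$, $\lambda_{n,i}=\lambda_i\in(0,1)$ and $\beta_n=\beta\in[0,1)$. Let $\alpha_n=(n+1)^{-p}$, and suppose that one of the following holds:*

*(a) $0<p<1$ and $d_n=\min\{n-1,\lfloor\sqrt{cn^p}\rfloor\}$, where $c>\Lambda\dfrac{(2-p)^2}{4(1-p)}$;*

*(b) $p=1$, $\frac12<p'<1$, and $d_n\le n^{p'}$ is the sequence constructed below.*

*Then there are admissible data, with $C$ a closed ball of $\ell^2$, $f=0$ and $\Delta=\{0\}$, and a point $x_1\in C$ for which (3.3) satisfies $\limsup\|x_n\|\ge1$.*

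The factor $(2-p)^2/(4(1-p))$ tends to $1$ as $p\to0$. So $\Lambda$ cannot be replaced by a larger number in Theorem 3.5(a), or in Corollary 3.6 as a statement for all $p$.

*Proof.* In case (b), choose integers $2\le D_1<D_2<\cdots$ with $D_{k+1}\ge kD_k^2$. Put $d_n=D_k$ for $D_k^{1/p'}\le n<D_k^2$, and $d_n=0$ otherwise. In both cases $\theta(n)\to\infty$ and $h_n\to0$.

**Step 1.** We construct data in the plane $\mathbb C$. Let $\nu$ be the constant value of (2.2). For small $\psi>0$, put
$$t=\frac\psi{1-\beta},\qquad t_k=\frac{\nu\chi_k}{1-\chi_k}\,t\qquad(1\le k\le N+6).$$
We arrange that $V_k$ is multiplication by $1-\chi_k+\chi_ke^{\mathrm it_k/\chi_k}$, as follows.

- Let $A$ be multiplication by $(1-e^{\mathrm it_1/\chi_1})/(2\delta)$, which is $\delta$-inverse strongly monotone. Define $F_2$ and $F_1$ in the same way, with $k=3,5$ and $\zeta_2,\zeta_1$.
- Let $\varphi=0$ and $\Phi(x,y)=-r^{-1}\tan t_2\,\langle\mathrm ix,y-x\rangle$. This satisfies (A1)–(A4), and its resolvent is $(1-\mathrm i\tan t_2)^{-1}=\frac12(1+e^{2\mathrm it_2})$. Define $G_2$ and $G_1$ in the same way, with $k=4,6$ and $\mu_2,\mu_1$.
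- Let $T_i$ be the rotation through the angle $t_{6+i}/\lambda_i$.

The logarithm of the $k$-th multiplier is $\mathrm it_k-\frac{1-\chi_k}{2\chi_k}t_k^2+O(t^3)$. So $W_n$ is multiplication by a number $Z$ with $|Z|<1$ and $\log Z=\mathrm it-\nu t^2/2+O(t^3)$. Consequently $z=\beta+(1-\beta)Z$ satisfies $|z|<1$ and
$$\log z=\mathrm i\psi-\tfrac12\Lambda\psi^2+O(\psi^3).\tag{3.10}$$

Let $f=0$ and $\mu=1$, and let $F$ be multiplication by
$$B=\tfrac12a\varepsilon^2-\mathrm i\varepsilon,$$
where $a>1$ is fixed and $\varepsilon>0$ is small. Then $|B|^2<2\operatorname{Re}B$, so (H2) holds. We also require $|B|\le1$ and $16|B|\sup_nh_n\le1$. The scheme (3.3) becomes
$$\xi_1=1,\qquad\xi_{n+1}=z\xi_n-\alpha_nBZ\xi_{\theta(n)}.\tag{3.11}$$

**Step 2.** We show that, if $\psi$ is small and $\psi d_n\le2$ for all $n<m$, then
$$\log|\xi_m|=(m-1)\log|z|-\sum_{n<m}\alpha_n\operatorname{Re}\big(Be^{-\mathrm i\psi d_n}\big)+O\Big(\sum_{n<m}\alpha_n(h_n+\psi)\Big),\tag{3.12}$$
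with a constant independent of $\psi$ and $m$.

Write $\xi_n=z^{n-1}\tilde\xi_n$. Then $\tilde\xi_{n+1}=\tilde\xi_n-\alpha_nB_n\tilde\xi_{\theta(n)}$, where, by (3.10),
$$B_n=BZz^{-d_n-1}=Be^{-\mathrm i\psi d_n}(1+O(\psi)).$$
In particular $|B_n|\le2|B|$.

We claim that $\tilde\xi_n\ne0$ and $|\tilde\xi_{n+1}/\tilde\xi_n-1|\le4|B|\alpha_n$ for $n<m$. Suppose this holds at all earlier indices. Multiplying the ratios and using $4|B|h_n\le\frac14$ gives
$$|\tilde\xi_n/\tilde\xi_{\theta(n)}|\ge\tfrac34,\qquad|\tilde\xi_n/\tilde\xi_{\theta(n)}-1|\le8|B|h_n.$$
The first bound proves the claim at $n$. The two bounds together give $\tilde\xi_{n+1}/\tilde\xi_n=1-\alpha_nB_n(1+O(h_n))$. Taking logarithms and summing proves (3.12).

**Step 3.** We find $\varepsilon$ and a sequence $\psi\to0$ along which $\sup_n|\xi_n|\to\infty$. Note that
$$-\operatorname{Re}(Be^{-\mathrm i\phi})=\varepsilon\sin\phi-\tfrac12a\varepsilon^2\cos\phi.$$

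In case (a), put $u=2c/(\Lambda(2-p))$, assume $u\varepsilon\le2$, and take $\psi=u\varepsilon/\sqrt{cm^p}$. Then $\psi d_n=u\varepsilon(n/m)^{p/2}+O(\psi)$ for $n<m$. The error in (3.12) is $o(m^{1-p})$, and the main sum is a Riemann sum. Thus
$$\begin{aligned}\lim_{m\to\infty}\frac{\log|\xi_m|}{m^{1-p}}&=-\frac{\Lambda u^2\varepsilon^2}{2c}+\int_0^1s^{-p}\Big(\varepsilon\sin(u\varepsilon s^{p/2})-\frac{a\varepsilon^2}2\cos(u\varepsilon s^{p/2})\Big)ds\\&=\varepsilon^2\Big(\frac{2c}{\Lambda(2-p)^2}-\frac a{2(1-p)}\Big)+O(\varepsilon^4).\end{aligned}$$
By the assumption on $c$, this is positive if $a$ is close to $1$ and $\varepsilon$ is small.

In case (b), take $a=2$, $\psi=1/D_k$ and $m=D_k^2$. Then $(m-1)\log|z|$ is bounded. We have $\psi d_n=1$ for $D_k^{1/p'}\le n<m$, while $\psi d_n\to0$ uniformly for $n<D_k^{1/p'}$. Hence
$$\lim_{k\to\infty}\frac{\log|\xi_m|}{\log D_k}=\Big(2-\frac1{p'}\Big)(\varepsilon\sin1-\varepsilon^2\cos1)-\frac{\varepsilon^2}{p'},$$
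which is positive for small $\varepsilon$.

**Step 4.** We combine these planes. Fix $\varepsilon$ as in Step 3. By (3.11),
$$|\xi_{n+1}|\le|z||\xi_n|+\alpha_n|\xi_{\theta(n)}|.$$
So $|\xi_n|\le2^n$ for every $\psi$. For fixed $\psi$, the sequence is bounded because eventually $\alpha_n\le1-|z|$. Taking upper limits then gives $\xi_n\to0$.

Divide each solution by $\max_n|\xi_n|$. By Step 3, we can choose inductively small values $\psi_1,\psi_2,\dots$ and indices $1=n_1<n_2<\cdots$ such that the normalized solutions $\hat\xi^{(k)}$ satisfy
$$\max_n|\hat\xi_n^{(k)}|=1,\qquad|\hat\xi_n^{(k)}|\le2^{-k}\quad\text{for }n\notin[n_k,n_{k+1}).$$
Take the direct sum of the corresponding data on $\ell^2(\mathbb C)$, regarded as a real Hilbert space. Then $x_n=(\hat\xi_n^{(k)})_{k\ge1}$ satisfies (3.3) on the whole space, with $\|x_n\|\le2$ and $\limsup\|x_n\|\ge1$.

Finally, restrict the data to the closed ball $C$ of radius $2$ about the origin. All factors $V_k$ have norm at most $1$, so all intermediate points lie in $C$. The restriction therefore changes none of the computed resolvent values, and $P_C$ is inactive. Since $Fix(T_1)=\{0\}$ and $0$ solves each problem, $\Delta=\{0\}$. □

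For a fixed $p$, Theorem 3.7 determines the optimal exponent but not the optimal constant. We also do not treat (3.3) with an additional delay in the constraint step.

**Example 3.8.** Take $r_n=\delta$, $\mu_i=\zeta_i$ and $\lambda_{n,i}=\beta_n=\frac12$. Then $\nu_n=1/(N+6)$ and $\Lambda=1+2/(N+6)$.

(i) With $\alpha_n=1/(n+1)$, the scheme (3.3) converges for all admissible data with these constants whenever $d_n\le\sqrt n$, whatever the value of $N$.

(ii) With $\sigma(n)=\theta(n)=\omega(n)=\lceil n/2\rceil$, the scheme (3.1) converges under the rule of Corollary 3.2, which gives $\alpha_n\asymp1/\log n$.

(iii) In Theorem 3.5(b), the condition $h_n\to0$ cannot be replaced by boundedness of $h_n$. Let $\sum\alpha_n=\infty$, and take $C=[-1,1]$, $W_n=F=I$, $\mu=1$, $f=0$ and $x_1=1$. Divide $\mathbb N$ into consecutive blocks on which the sum of the $\alpha_n$ lies in $[2,3]$, and let $\theta(n)$ be the first index of the block containing $n$. Then $h_n\le3$, but the iterates at the starts of the blocks alternate between $1$ and $-1$.

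## References

[1] J. W. Peng, J. C. Yao, A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems, Taiwanese J. Math. 12 (2008) 1401–1432.

[2] L. C. Ceng, J. C. Yao, A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem, Nonlinear Anal. 72 (2010) 1922–1937.

[3] B. Rodjanadid, Hybrid iterative method for solving a system of generalized equilibrium problems, generalized mixed equilibrium problems and common fixed point problems in Hilbert spaces, Thai J. Math. 13 (2015) 737–763.

[4] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[5] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473–504.

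[6] A. Kangtunyakarn, S. Suantai, A new mapping for finding common solutions of equilibrium problems and fixed point problems of finite family of nonexpansive mappings, Nonlinear Anal. 71 (2009) 4448–4460.

[7] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014) 17.

[8] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

[9] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454.

[10] D. P. Bertsekas, J. N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.

[11] L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, Numer. Math. 62 (1992) 305–319.

[12] K. Mishchenko, F. Iutzeler, J. Malick, A distributed flexible delay-tolerant proximal gradient algorithm, SIAM J. Optim. 30 (2020) 933–959.

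[13] Z. Peng, Y. Xu, M. Yan, W. Yin, ARock: an algorithmic framework for asynchronous parallel coordinate updates, SIAM J. Sci. Comput. 38 (2016) A2851–A2879.

[14] H. Heaton, Y. Censor, Asynchronous sequential inertial iterations for common fixed points problems with an application to linear systems, J. Global Optim. 74 (2019) 95–119.

[15] R. Hannah, W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, J. Sci. Comput. 76 (2018) 299–326.

[16] K. Aoyama, Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881.

[17] A. Halanay, Differential Equations: Stability, Oscillations, Time Lags, Academic Press, 1966.

[18] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.

[19] K. Goebel, W. A. Kirk, Topics in Metric Fixed Point Theory, Cambridge Univ. Press, 1990.

[20] P. L. Combettes, I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, J. Math. Anal. Appl. 425 (2015) 55–70.
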